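\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Minimax estimation of a quadratic interaction potential\\ from pairwise distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen showed that the matrix $\Theta$ of a quadratic interaction potential can be estimated from the trajectories of $N$ particles on $[0,t]$ at the rate $(Nt)^{-1/2}$, jointly in $N$ and $t$. We determine how far this guarantee extends when there is no coordinate frame and only the labelled pairwise distances are recorded. Suppose that the dimension $d$ is fixed, the eigenvalues of $\Theta$ range over a fixed compact interval in $(0,\infty)$, the initial positions are i.i.d.\ centered Gaussian, and $N$ and $t$ exceed constants. Then the minimax rate for the spectrum of $\Theta$ is $(Nt)^{-1/2}$ for $t\le N$, and $N^{-1}(N/t)^{1/(2d)}$ for $t\ge N$. We also find the local rate as an explicit function of the spectral gaps, with no logarithmic loss. The lower bound holds for continuous observation. The upper bound uses only integer times, and rests on an exactly unbiased estimator of a characteristic polynomial.
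\end{abstract}

\section{Introduction}

Diffusing particles coupled by springs are a basic model for the fluctuations of macromolecules \cite{HBE}. They are also the simplest setting in which to ask how the accuracy of an estimated interaction depends on both the number of particles $N$ and the observation time $t$. Chen \cite{Chen} proved that maximum likelihood attains the rate $(Nt)^{-1/2}$, whatever the relative size of $N$ and $t$. These exponents are optimal, so it is natural to ask whether the same accuracy can be had from less data.

The estimator in \cite{Chen} needs the coordinates of the particles in a fixed frame. Many measurements give only the internal geometry of a configuration: range sensors report distances, and an object imaged without a reference has an unknown orientation in each image. We show that, for the spectrum of the interaction, the frame can be discarded at the cost of a constant factor as long as $t\lesssim N$. For $t\gg N$ in dimension $d\ge2$ this is impossible in the worst case, and we find the exact order of the loss.

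\subsection{Interacting $N$-particle systems observed through distances}

As in \cite{Chen}, the particles solve
\begin{equation}\label{eq:system}
\rd X^i_s=\Theta(\overline X_s-X^i_s)\,\rd s+\sigma\,\rd W^i_s,\qquad
\overline X_s=\frac1N\sum_{j=1}^N X^j_s,\qquad i=1,\dots,N.
\end{equation}
Here $\sigma>0$, and the $W^i$ are independent standard Brownian motions in $\R^d$, independent of the initial configuration. The unknown matrix $\Theta$ is symmetric, with eigenvalues $\theta_1\ge\dots\ge\theta_d\ge0$. Our data are the distances
\begin{equation}\label{eq:data}
|X^i_s-X^j_s|,\qquad 1\le i<j\le N,\quad 0\le s\le t.
\end{equation}
Equivalently, each configuration is seen up to its own unknown Euclidean isometry.

If the initial law is isotropic, replacing $\Theta$ by $O^T\Theta O$ with $O$ orthogonal does not change the law of \eqref{eq:data}. The target is therefore the spectrum $\theta=\theta(\Theta)=(\theta_1,\dots,\theta_d)$, which lists the principal stiffnesses of the springs. From coordinates, \cite[Theorem 3.1]{Chen} and Weyl's inequality give $\theta$ at the rate $(Nt)^{-1/2}$ when the other parameters are fixed.

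\subsection{Reduction to a matrix Ornstein--Uhlenbeck process}

Put $n=N-1$. Let $X_s$ be the $N\times d$ matrix with rows $X^i_s$. Fix an $N\times n$ matrix $U$ whose columns form an orthonormal basis of $(1,\dots,1)^\perp$. Then $Y_s=\sigma^{-1}U^TX_s$ satisfies
\begin{equation}\label{eq:OU}
\rd Y_s=-Y_s\Theta\,\rd s+\rd B_s,
\end{equation}
where $B$ is a standard Brownian motion in $\R^{n\times d}$. Moreover,
\[
Y_sY_s^T=-\frac1{2\sigma^2}\,U^T\big(|X^i_s-X^j_s|^2\big)_{ij}\,U,
\qquad |X^i_s-X^j_s|=\sigma\,|(e_i-e_j)^TUY_s|.
\]
Thus observing \eqref{eq:data} is the same as observing the Gram matrices $\sigma^2Y_sY_s^T$. If the $X^i_0$ are i.i.d.\ $N(0,D)$, the rows of $Y_0$ are i.i.d.\ $N(0,D/\sigma^2)$.

\subsection{Existing literature}

Likelihood inference for mean-field systems goes back to \cite{Kasonga}, and local asymptotic normality is proved in \cite{DMH}. Finite-sample bounds for linear systems with many trajectories appear in \cite{TFS,ZT}. Eigenvalues are estimated from partial observations in \cite{HHH}, and potentials from unlabelled snapshots in \cite{WL}. All of these use a fixed frame. Ornstein--Uhlenbeck processes in planar shape space are studied in \cite{BDG}, and the recovery of trajectories from distances and anchor points in \cite{TDV}. We know of no earlier rate for \eqref{eq:system} under the observation \eqref{eq:data}.

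The closest statistical results concern hidden group actions and mixtures. Slow rates caused by matching moments are known for multi-reference alignment \cite{BRW} and finite mixtures \cite{HK,WY}. Markov-dependent group elements are considered in \cite{ABBE}. Zhang and Weinberger \cite{ZW} treat a Gaussian mean multiplied by a slowly flipping sign. Up to logarithms, they find a fourth-root rate that improves with the memory of the sign. For $d=2$ our rate is the analogue of theirs, and we borrow their idea of using blocks as long as the memory. Our model, however, prescribes no law for the hidden rotations. The memory length $N$ comes from the particle dynamics itself.

Two further tools are borrowed. Random matrices whose minors commute with expectation are called determinant preserving in \cite{DLM}, where their closure under independent products is used. The regeneration argument in Section~\ref{sec:info} is a form of Nummelin splitting \cite{Nummelin}.

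\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the spectral norm. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. If $M$ has full column rank, $M^+=(M^TM)^{-1}M^T$. The matrix of $q\times q$ minors of a $d\times d$ matrix $M$ is $\wedge^qM$. It is multiplicative in $M$, and
\[
\|\wedge^qM\|=s_1(M)\cdots s_q(M),\qquad \det(xI-M)=\sum_{q=0}^d(-1)^q\tr(\wedge^qM)\,x^{d-q}.
\]
The law of the data \eqref{eq:data} is $P_\Theta$. Constants $c,C>0$ may change from line to line. They depend only on $d$ in the upper bound, and only on $d$ and the parameters $\alpha,\tau$ of Theorem~\ref{thm:lower} in the lower bound.

\section{Estimation from pairwise distances}\label{sec:estimator}

We choose the unit of time so that $\|\Theta\|\le1$. Any known upper bound on $\|\Theta\|$ reduces to this case by a time change.

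Let $p=\lfloor n/2\rfloor$ and assume $p\ge d$. Let $Y'_s$ consist of the first $p$ rows of $Y_s$, and $Y''_s$ of the next $p$ rows. A \emph{window} is a stretch of consecutive integer times, relabelled $0,1,\dots,\ell+1$. In a window, regress each configuration on the previous one and multiply the results:
\begin{equation}\label{eq:F}
R'_k=(Y'_k)^+Y'_{k+1},\qquad F'=R'_1R'_2\cdots R'_\ell .
\end{equation}
Define $F''$ in the same way from $Y''$. For $k\ge1$, both $Y'_k$ and $Y''_k$ have rank $d$ almost surely.

\begin{lem}[The frames cancel]\label{lem:frames}
The singular values of $F'$ and the polynomial $\det(xI-F'F''^T)$ can be computed from the distances at times $1,\dots,\ell+1$, without knowing $\sigma$.
\end{lem}

\begin{proof}
Factor the observed matrix $\sigma^2Y_kY_k^T$ as $Z_kZ_k^T$ with $Z_k\in\R^{n\times d}$. Then $Z_k=\sigma Y_kO_k$ for some orthogonal $O_k$. Using $Z_k$ in place of $Y_k$ turns $R'_k$ into $O_k^TR'_kO_{k+1}$. Hence it turns $F'$ into $O_1^TF'O_{\ell+1}$, and $F''$ into $O_1^TF''O_{\ell+1}$. So $F'F''^T$ is only conjugated by $O_1$.
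\end{proof}

The two halves of the data have independent noise but share the same unknown frames. This leads to the identity behind the upper bound: for $1\le \ell\le p$ and $p\ge10d$, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:unbiased}
\E\det(xI-F'F''^T)=\det(xI-e^{-2\ell\Theta}),
\end{equation}
whatever the configuration at time $0$.

On a time segment of integer length $T_0\ge2$, we estimate $\theta$ as follows. The constants $c_*$ and $C_*$ depend only on $d$ and are fixed in the proof of Theorem~\ref{thm:upper}.
\begin{enumerate}
\item[(a)] If $T_0\le C_*N$, use one window with $\ell=\min\{T_0-1,\lfloor c_*p\rfloor\}$. Estimate $\theta_{d+1-q}$ by $-\ell^{-1}\log s_q(F')$.
\item[(b)] If $T_0>C_*N$, use $K=\lfloor T_0/(p+1)\rfloor$ consecutive windows with $\ell=p$. Let $\hat\chi(x)$ be the average of $\det(xI-F'F''^T)$ over these windows. Estimate $\theta$ by the numbers $-(2p)^{-1}\log|x|$, in decreasing order, where $x$ runs over the complex roots of $\hat\chi$. If $\hat\chi(0)=0$, return $0$.
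\end{enumerate}
For a failure probability $\varepsilon$, put $J=\lceil3\log(1/\varepsilon)\rceil$ and $T_0=\lfloor t/J\rfloor$. Our estimator $\hat\theta$ is the coordinatewise median of the estimates from $J$ consecutive segments of length $T_0$.

The following heuristic, which is not used in the proofs, explains the window length. Turning the frame through a fixed angle over a time $b$ adds a drift of order $1/b$ to each of $N$ particles. Its information cost is of order $Nb\cdot b^{-2}=N/b$. So the frame can be followed for a time of order $N$, and is then forgotten. During that time $\Theta$ is measured to precision $1/N$. A long record thus resembles $t/N$ noisy copies of $N\Theta$, each in its own unknown basis. Averaging recovers symmetric functions of the eigenvalues at the rate $(N/t)^{1/2}$. Recovering a cluster of $m$ eigenvalues from these functions costs an $m$-th root.

\section{Rate of convergence}

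Fix $\varepsilon\in(0,1/16]$ and put $T=t/\log(1/\varepsilon)$. For $r\ge0$ define
\begin{equation}\label{eq:Psi}
\Psi_\Theta(r)=r\,\min_{1\le j\le d}\ \prod_{k\ne j}\min\big\{1,\ N(|\theta_j-\theta_k|+r)\big\}.
\end{equation}
This function is continuous and strictly increasing, and
\begin{equation}\label{eq:Psiprop}
r\min\{1,Nr\}^{d-1}\le\Psi_\Theta(r)\le r,\qquad
\Psi_\Theta(\lambda r)\ge\lambda\Psi_\Theta(r)\quad(\lambda\ge1).
\end{equation}
Let $r_\Theta$ be the unique solution of
\begin{equation}\label{eq:rate}
\Psi_\Theta(r_\Theta)=(NT)^{-1/2}.
\end{equation}
The next two theorems show that $r_\Theta$ is the accuracy with which distances determine the spectrum near $\Theta$.

\begin{thm}[Upper bound]\label{thm:upper}
There is $C=C(d)$ with the following property. Let $N\ge C$ and $T\ge8$. For every $\Theta$ with $0\preceq\Theta\preceq I$, every $\sigma>0$ and every initial law,
\[
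\Prob\big(\|\hat\theta-\theta(\Theta)\|_\infty>Cr_\Theta\big)\le\varepsilon .
\]
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Let $\alpha\in(0,1)$ and $\tau\ge0$. There is $c=c(d,\alpha,\tau)>0$ with the following property. Let $N\ge2$, $t>0$ and $\Theta\succeq\alpha I$. Let the $X^i_0$ be i.i.d.\ $N(0,D)$ with $\|D\|\le\tau\sigma^2$. Then there are symmetric matrices $\Theta^0,\Theta^1$ with $\Theta\preceq\Theta^\iota\preceq\Theta+r_\Theta I$ such that every estimator $\tilde\theta$ based on \eqref{eq:data} satisfies
\[
\max_{\iota\in\{0,1\}}P_{\Theta^\iota}\big(\|\tilde\theta-\theta(\Theta^\iota)\|_\infty\ge c\,r_\Theta\big)>\varepsilon .
\]
The estimator may depend on $\sigma$, $D$, $\Theta^0$ and $\Theta^1$.
\end{thm}

The \emph{minimax radius} of a class of matrices is the infimum of all $\rho$ for which some estimator based on \eqref{eq:data} has error at most $\rho$, with probability at least $1-\varepsilon$, throughout the class. For $1\le m\le d$ let
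\[
\cS_m=\{\Theta:\ \alpha I\preceq\Theta\preceq I,\ \ \theta_j-\theta_{j+m}\ge1/N\text{ for }1\le j\le d-m\}.
\]
The class $\cS_d$ carries no gap condition.

\begin{cor}[Transition at $T=N$]\label{cor:minimax}
Let the initial law be as in Theorem~\ref{thm:lower}, and let $N,T\ge C(d,\alpha)$. Up to factors depending only on $d,\alpha,\tau$, the minimax radius of $\cS_m$ is
\begin{equation}\label{eq:rm}
r_m=\begin{cases}(NT)^{-1/2},&T\le N,\\[2pt] N^{-1}(N/T)^{1/(2m)},&T\ge N.\end{cases}
\end{equation}
\end{cor}

We make three comments on these results.

First, the two theorems match locally. If $\|\Theta'-\Theta\|\le r_\Theta$, then each gap changes by at most $2r_\Theta$. Hence $\Psi_{\Theta'}(3r_\Theta)\ge\Psi_\Theta(r_\Theta)$, that is, $r_{\Theta'}\le3r_\Theta$. So, under the assumptions of both theorems, the class $\{\Theta':\Theta\preceq\Theta'\preceq\Theta+r_\Theta I\}$ has minimax radius of order $r_\Theta$ whenever $\Theta+r_\Theta I\preceq I$. The estimator does not need to know the gaps.

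Second, the corollary marks the limit to which the rate of \cite{Chen} extends. For fixed $\varepsilon$, that rate survives the loss of the frame for all $\Theta$ in $\cS_d$ when $t\lesssim N$. It survives for all large $t$ if the eigenvalues are $1/N$ apart. Near an isotropic potential in $\R^3$, however, the best possible rate for $t\ge N$ is
\[
N^{-5/6}\,t^{-1/6}.
\]
Particles and time are then no longer interchangeable: doubling $N$ is worth as much as multiplying $t$ by $32$.

Third, the upper bound needs no lower bound on $\theta_d$, no condition on the initial law, and no knowledge of $\sigma$. It uses only integer times, so continuous observation gains at most a constant factor where both theorems apply. We do not track the dependence on $d$. We also do not claim a matching lower bound as $\theta_d\to0$, or an upper bound for $N<C(d)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
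Take $N$ so large that $p\ge10d$ and $c_*p\ge1$. Then $p\ge N/4$. Since $J\le4\log(1/\varepsilon)$, we have $T_0\ge\max\{2,T/8\}$. We show that each segment gives error at most $Cr_\Theta$ with probability at least $9/10$, conditionally on the past of the system at the start of the segment. Write $\mu_q=\|\wedge^qe^{-\Theta}\|=\exp(-\theta_d-\dots-\theta_{d-q+1})$.

\emph{Case (b).} Let $\lambda_k=e^{-2p\theta_k}$, and let $a_q$ be the $q$-th elementary symmetric function of the $\lambda_k$. Write $\hat\chi(x)=\sum_q(-1)^q\hat a_qx^{d-q}$. Then $\hat a_q$ is the average of $\langle\wedge^qF',\wedge^qF''\rangle$ over the windows.

Given the past at the start of a window, $F'$ and $F''$ are independent. By Lemma~\ref{lem:product}, their contribution has conditional mean $|\wedge^qe^{-p\Theta}|^2=a_q$. Its conditional second moment is at most $C\mu_q^{4p}\le Ca_q^2$. The centered contributions are martingale differences, and $K\ge T_0/(2N)$. By Chebyshev's inequality, with probability at least $9/10$,
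\[
|\hat a_q-a_q|\le\delta a_q\quad\text{for all }q,\qquad\text{where }\delta=C\sqrt{N/T_0}.
\]
Choose $C_*\ge1$ so that $T_0>C_*N$ implies $\delta<24^{-d}$. By Lemma~\ref{lem:roots}, the error is at most $2d\,\Psi_\Theta^{-1}\big(C(NT)^{-1/2}\big)$. By \eqref{eq:Psiprop}, this is at most $Cr_\Theta$.

\emph{Case (a).} By Lemma~\ref{lem:product} and Markov's inequality, there is $C_0=C_0(d)\ge1$ such that, with probability at least $9/10$,
\[
\big|\,s_1(F')\cdots s_q(F')/\mu_q^\ell-1\,\big|\le C_0\sqrt{\ell/p}\qquad\text{for all }q .
\]
Choose $c_*=1/(4C_0^2)$, so that the right side is at most $1/2$. Taking logarithms and differences in $q$ shows that the error is at most $C(p\ell)^{-1/2}$. Since $T_0\le C_*N$, we have $\ell\ge cT_0$. The error is therefore at most $C(NT)^{-1/2}\le Cr_\Theta$.

The median can fail only if at least half of the segments fail. By successive conditioning, this has probability at most $2^J10^{-J/2}\le\varepsilon$.
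\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov} states that $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\KL(P\|P')}$ for every event $\mathcal A$. Since $\sqrt\varepsilon/4\ge\varepsilon$, it suffices to find $\Theta^0,\Theta^1$ in the stated range with
\begin{equation}\label{eq:goal}
\|\theta(\Theta^0)-\theta(\Theta^1)\|_\infty\ge2cr,\qquad
\KL(P_{\Theta^0}\|P_{\Theta^1})<\tfrac12\log(1/\varepsilon),
\end{equation}
where $r=r_\Theta$. Rotating the coordinates preserves the distances and $\|D\|$, so we may take $\Theta$ diagonal. Let $A$ be the constant of Lemma~\ref{lem:KL} and put $b=AN$. Below, $\kappa\in(0,1/(4d)]$ is a small constant, chosen last.

\emph{Case 1: $r\le(4dA)^{d-1}(NT)^{-1/2}$.} Take $\Theta^0=\Theta$ and $\Theta^1=\Theta+\kappa rI$. By Girsanov's theorem, the divergence between the laws of the whole path $Y$ is
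\[
\frac{\kappa^2r^2}{2}\,\E\int_0^t|Y_s|^2\,\rd s\le\frac{\kappa^2r^2}{2}\,nd(\tau+1/\alpha)\,t\le C\kappa^2\log(1/\varepsilon).
\]
The distances are a function of $Y$, so \eqref{eq:goal} holds for small $\kappa$.

\emph{Case 2: $r>(4dA)^{d-1}(NT)^{-1/2}$.} By \eqref{eq:Psiprop} and \eqref{eq:rate}, we have $d\ge2$ and $Nr<1/(4dA)$. Hence $\rho:=br<1/(4d)$. Also $(NT)^{-1/2}\le r<1/N$, so $t\ge T>N$.

Let $j$ attain the minimum in \eqref{eq:Psi} at $r$. Let $\cC$ index the eigenvalues that are joined to $\theta_j$ by a chain of gaps of size at most $1/(4db)$, and let $m=|\cC|$. Let $u_1\le\dots\le u_m$ be the numbers $b(\theta_k-\theta_j)$, $k\in\cC$. They satisfy $|u_i|\le1/4$. Order the coordinates so that those in $\cC$ come first, in this order. Let $\Theta_*$ be obtained from $\Theta$ by replacing these $m$ eigenvalues with $\theta_j$. We take
\[
\Theta^\iota=\Theta_*+b^{-1}\diag(z^\iota_1,\dots,z^\iota_m,0,\dots,0)
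\]
for vectors $z^0,z^1$ that we now construct.

Put $z^0_i=u_i+i\rho/(2d)$. For $i\ne k$,
\[
\rho/(2d)\le|z^0_i-z^0_k|\le|u_i-u_k|+\rho .
\]
Define
\[
f(x)=\prod_{i=1}^m(x-z^0_i),\qquad \omega=\min_i|f'(z^0_i)|,\qquad \zeta=2^{-m}\kappa\rho\,\omega .
\]
Suppose that $|x-z^0_i|\le\kappa\rho$. For each $k\neq i$, the ratio $(x-z^0_k)/(z^0_i-z^0_k)$ lies in $[1/2,3/2]$. So the two values $f(z^0_i\pm\kappa\rho)$ have opposite signs and modulus at least $2\zeta$. Therefore $f-\zeta$ has a root $z^1_i$ with $|z^1_i-z^0_i|<\kappa\rho$. These $m$ roots are increasing, and they are all the roots of $f-\zeta$.

Both vectors satisfy $u_i\le z^\iota_i\le u_i+\rho$. Hence $z^\iota\in[-1/2,1/2]^m$ and $\Theta\preceq\Theta^\iota\preceq\Theta+rI$. Since $r<1/(4db)$, no eigenvalue in $\cC$ crosses one outside $\cC$. At an index $i$ attaining $\omega$,
\[
\zeta=|f(z^1_i)|\le(3/2)^{m-1}\omega\,|z^1_i-z^0_i| .
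\]
Thus $|z^1_i-z^0_i|\ge3^{-d}\kappa\rho$, and the two spectra are at least $3^{-d}\kappa r$ apart.

It remains to bound $\zeta$. Write $g_k=\min\{1,N(|\theta_j-\theta_k|+r)\}$. For $k\in\cC$ we have $b(|\theta_j-\theta_k|+r)=Ag_k$. For $k\notin\cC$ we have $g_k\ge1/(4dA)$. Evaluating $f'$ at the root that corresponds to $\theta_j$ gives
\[
\omega\le\prod_{k\in\cC\setminus\{j\}}Ag_k\le(4dA)^d\prod_{k\ne j}g_k=(4dA)^d\,\frac{\Psi_\Theta(r)}{r}.
\]
Hence $\zeta\le C\kappa N\Psi_\Theta(r)=C\kappa\sqrt{N/T}$. Since $\lceil t/b\rceil\le2t/N$, Lemma~\ref{lem:KL} yields
\[
\KL(P_{\Theta^0}\|P_{\Theta^1})\le C\Big(\kappa^2+\frac tN\cdot\frac{\kappa^2N}{T}\Big)\le C\kappa^2\log(1/\varepsilon).
\]
This proves \eqref{eq:goal} for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The number $r_m$ solves $r\min\{1,Nr\}^{m-1}=(NT)^{-1/2}$. If $\Theta\in\cS_m$, at most $m$ eigenvalues lie at distance less than $1/(2N)$ from any given one, itself included. So $\Psi_\Theta(r)\ge2^{-d}r\min\{1,Nr\}^{m-1}$, and $r_\Theta\le2^dr_m$. Theorem~\ref{thm:upper} gives the upper bound.

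For the lower bound, let $\Theta$ have the eigenvalue $\alpha$ with multiplicity $m$, and simple eigenvalues $\alpha+k(1-\alpha)/(2d)$ for $1\le k\le d-m$. Then $\Psi_\Theta(r)\le r\min\{1,Nr\}^{m-1}$, so $r_\Theta\ge r_m$. Also $r_\Theta\le\max\{1/N,(NT)^{-1/2}\}$. For $N,T\ge C(d,\alpha)$, every matrix between $\Theta$ and $\Theta+r_\Theta I$ therefore lies in $\cS_m$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Technical lemmas}

This section proves the two lemmas used for the upper bound, and then the information bound used for the lower bound.

\subsection{Products of regression matrices}

Let $\cF_k$ be the $\sigma$-field generated by the system up to time $k$ of a window.

\begin{lem}[Moments of the minors]\label{lem:product}
Let $0\preceq\Theta\preceq I$, $p\ge10d$, $1\le\ell\le p$ and $1\le q\le d$. Put $\mu_q=\|\wedge^qe^{-\Theta}\|$. Then $F\in\{F',F''\}$ satisfies
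\[
\E[\wedge^qF\mid\cF_0]=\wedge^qe^{-\ell\Theta},\qquad
\E\big[\,|\wedge^qF-\wedge^qe^{-\ell\Theta}|^2\mid\cF_0\big]\le C\,\frac{\ell}{p}\,\mu_q^{2\ell}.
\]
\end{lem}

\begin{proof}
Drop the primes, so that $Y_k$ is now $p\times d$, and work in an eigenbasis of $\Theta$. Put $\Phi=e^{-\Theta}$ and $S=(\int_0^1e^{-2s\Theta}\rd s)^{1/2}$. Both are diagonal, and $I/2\preceq S\preceq I$. By \eqref{eq:OU},
\[
Y_{k+1}=Y_k\Phi+\Xi_kS,\qquad R_k=\Phi+Y_k^+\Xi_kS,
\]
where $\Xi_k$ is a standard Gaussian matrix independent of $\cF_k$. Given $\cF_k$, the columns of $R_k$ are independent, and their means are the columns of $\Phi$. A minor is multilinear in its columns, so $\E[\wedge^qR_k\mid\cF_k]=\wedge^q\Phi$.

Define
\[
Q=\frac{\wedge^q\Phi}{\mu_q},\qquad \Delta_k=\frac{\wedge^qR_k-\wedge^q\Phi}{\mu_q},\qquad
m_k=\|(Y_k^TY_k)^{-1}\|,\qquad w_k=m_k+m_k^d .
\]
Then $\|Q\|=1$ and $\mu_q\ge e^{-d}$. Given $\cF_k$, the matrix $Y_k^+\Xi_k$ is $(Y_k^TY_k)^{-1/2}$ times a standard Gaussian $d\times d$ matrix. Expanding the minors gives, for some $C_1\ge1$,
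\begin{equation}\label{eq:Delta}
\E[\|\Delta_k\|^2\mid\cF_k]\le C_1w_k,\qquad \E[\|\Delta_k\|^4\mid\cF_k]\le C_1w_k^2 .
\end{equation}

The $i$-th diagonal entry of $(Y_{k+1}^TY_{k+1})^{-1}$ is the inverse squared distance from the $i$-th column of $Y_{k+1}$ to the span of the others. Given $\cF_k$ and the other columns, this squared distance is $S_{ii}^2$ times a noncentral chi-square variable with $\nu=p-d+1$ degrees of freedom. It therefore dominates $\chi^2_\nu/4$ stochastically. For $1\le j\le2d$,
\[
\E(\chi^2_\nu)^{-j}=\prod_{i=1}^j(\nu-2i)^{-1}\le(2/p)^j .
\]
Bounding $m_{k+1}$ by the trace, we obtain
\begin{equation}\label{eq:w}
\E[w_{k+1}^2\mid\cF_k]\le C/p^2,\qquad k\ge0 .
\end{equation}

Let $\Pi_0=I$, $\Pi_k=(Q+\Delta_1)\cdots(Q+\Delta_k)$ and $V_k=|\Pi_k|^2$. Note that $\Pi_{k-1}$ and $w_k$ are $\cF_k$-measurable. Since $\Delta_k$ is conditionally centered, \eqref{eq:Delta} gives
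\[
\E[V_k\mid\cF_k]\le V_{k-1}(1+C_1w_k).
\]
Since $V_k\le V_{k-1}(1+\|\Delta_k\|)^2$, the Cauchy--Schwarz inequality with \eqref{eq:Delta} and \eqref{eq:w} gives
\begin{equation}\label{eq:Vw}
\E[V_kw_{k+1}\mid\cF_k]\le\frac Cp\,V_{k-1}(1+C_1w_k).
\end{equation}
Thus $v_k=\E[V_{k-1}(1+C_1w_k)\mid\cF_0]$ satisfies $v_1\le C$ and $v_{k+1}\le(1+C/p)v_k$. So $v_k\le C$ for $k\le p$. By \eqref{eq:Vw}, or by \eqref{eq:w} when $k=1$, it follows that $\E[V_{k-1}w_k\mid\cF_0]\le C/p$ for $k\le p$.

Finally,
\[
\mu_q^{-\ell}\big(\wedge^qF-\wedge^q\Phi^\ell\big)=\Pi_\ell-Q^\ell=\sum_{k=1}^\ell\Pi_{k-1}\Delta_kQ^{\ell-k}.
\]
The summands are martingale differences. Each has second moment at most $C_1\E[V_{k-1}w_k\mid\cF_0]\le C/p$. Both claims follow.
\end{proof}

The error in each coefficient of $\hat\chi$ is thus small \emph{relative} to that coefficient. The next lemma shows that, as a result, distant eigenvalues do not disturb a cluster.

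\begin{lem}[Relative perturbation of roots]\label{lem:roots}
Let $\ell\ge N/4$, $\lambda_k=e^{-2\ell\theta_k}$ and $\chi(x)=\prod_k(x-\lambda_k)=\sum_q(-1)^qa_qx^{d-q}$. Let $\hat\chi(x)=\sum_q(-1)^q\hat a_qx^{d-q}$ be monic, with $|\hat a_q-a_q|\le\delta a_q$ for all $q$, where $\delta<24^{-d}$. Then $\hat\chi(0)\ne0$. If $y_1\ge\dots\ge y_d$ are the values of $-(2\ell)^{-1}\log|x|$ at the roots of $\hat\chi$, then
\[
\max_j|y_j-\theta_j|\le2d\,\rho_*,\qquad\text{where }\rho_*=\Psi_\Theta^{-1}(24^d\delta/N).
\]
\end{lem}

\begin{proof}
Let $s\in[0,1]$ and let $x$ be a root of $\chi+s(\hat\chi-\chi)$. Then
\[
\prod_k|x-\lambda_k|\le\delta\prod_k(|x|+\lambda_k).
\]
In particular $x\ne0$. Write $|x|=e^{-2\ell y}$. Since $|x-\lambda_k|\ge\big||x|-\lambda_k\big|$, we get
\[
\prod_k\tanh(\ell|y-\theta_k|)\le\delta .
\]
Let $\theta_j$ be nearest to $y$, and put $\rho=|y-\theta_j|$. For every $k$,
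\[
|y-\theta_k|\ge\max\{\rho,\ |\theta_j-\theta_k|-\rho\}\ge(|\theta_j-\theta_k|+\rho)/3 .
\]
Using $\tanh u\ge\frac12\min\{1,u\}$ and $\ell\ge N/4$, we find
\[
\prod_{k=1}^d\min\{1,N(|\theta_j-\theta_k|+\rho)\}\le24^d\delta<1 .
\]
So $N\rho<1$, and the factor with $k=j$ equals $N\rho$. Hence $N\Psi_\Theta(\rho)\le24^d\delta$, that is, $\rho\le\rho_*$.

For all $s$, the $d$ values of $y$ therefore stay in $\bigcup_k[\theta_k-\rho_*,\theta_k+\rho_*]$. Roots depend continuously on $s$. So each connected component of this set contains as many $y_j$ as $\theta_j$. Each component has length at most $2d\rho_*$.
\end{proof}

\subsection{Information bounds for distance data}\label{sec:info}

For $z\in\mathbb C^m$, we write $\diag(z)$ for the $d\times d$ matrix $\diag(z_1,\dots,z_m,0,\dots,0)$. For a permutation $h$ of $\{1,\dots,m\}$, put $z_h=(z_{h(1)},\dots,z_{h(m)})$.

\begin{lem}[Spectra whose polynomials differ by a constant]\label{lem:KL}
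There are $A\ge1$ and $C$, depending only on $d,\alpha,\tau$, with the following property. Let $N\ge2$, $b=AN$ and $1\le m\le d$, and let the initial law be as in Theorem~\ref{thm:lower}. Let $\Theta_*\succeq\alpha I$ be diagonal, with its first $m$ diagonal entries equal. Put $\Theta(z)=\Theta_*+b^{-1}\diag(z)$. Suppose that $z^0,z^1\in[-1/2,1/2]^m$ and that
\[
\prod_{i=1}^m(x-z^0_i)-\prod_{i=1}^m(x-z^1_i)=\zeta
\]
is constant in $x$. Then
\[
\KL\big(P_{\Theta(z^0)}\,\|\,P_{\Theta(z^1)}\big)\le C\big(\|z^0-z^1\|_\infty^2+\lceil t/b\rceil\,\zeta^2\big).
\]
\end{lem}

\begin{proof}
We pass to a more informative experiment whose likelihood factors into symmetric functions of $z$, apart from the first factor. Take $A\ge1/\alpha$, so that $\Theta(z)\succeq\frac\alpha2I$ on $[-1,1]^m$. Put $K=\lceil t/b\rceil$, and call $[(k-1)b,kb]$ the $k$-th block.

\emph{Step 1: slow hidden rotations.}
For each permutation $\pi$ of $\{1,\dots,m\}$, fix a smooth path $\gamma_\pi:[0,1]\to SO(m)\subset SO(d)$ with $\gamma_\pi(0)=I$ and $\gamma_\pi(1)e_i=\pm e_{\pi(i)}$ for $i\le m$. Let $h_0$ be the identity. Let $h_1,\dots,h_K$ be independent uniform permutations, independent of $Y$, and put $\pi_k=h_{k-1}^{-1}h_k$. On the $k$-th block define
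\[
O_s=\gamma_{\pi_1}(1)\cdots\gamma_{\pi_{k-1}}(1)\,\gamma_{\pi_k}(s/b-k+1),\qquad \tilde Y_s=Y_sO_s .
\]
Since $\tilde Y_s\tilde Y_s^T=Y_sY_s^T$, the distances are a function of $\tilde Y$.

The matrices $O_s$ commute with $\Theta_*$. Suppose that $Y$ has drift matrix $\Theta(z)$. Given the $h_k$, on the $k$-th block we have
\begin{equation}\label{eq:H}
\rd\tilde Y_s=-\tilde Y_s(\Theta_*+H_s)\,\rd s+\rd\tilde B_s,\qquad
H_s=\frac1b\Big(\gamma^T\diag(z_{h_{k-1}})\gamma-\gamma^T\dot\gamma\Big).
\end{equation}
Here $\tilde B$ is a standard Brownian motion, and $\gamma=\gamma_{\pi_k}$ and its derivative $\dot\gamma$ are evaluated at $s/b-k+1$.

Let $\Q$ be the law on $[0,Kb]$ of \eqref{eq:OU} with drift matrix $\Theta_*$ and the given initial law. Denote the canonical process by $y$ and its driving Brownian motion under $\Q$ by $W$. Let $\cG_k$ be generated by $y$ up to time $kb$. The coefficient $H$ is bounded and deterministic given the $h_k$. By Girsanov's theorem \cite[Chapter 7]{LS}, the conditional law of $\tilde Y$ has density $\prod_kL_k(h_{k-1},h_k;z)$ with respect to $\Q$, where
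\[
L_k(h_{k-1},h_k;z)=\exp\Big(-\int_{(k-1)b}^{kb}\langle y_sH_s,\rd W_s\rangle-\frac12\int_{(k-1)b}^{kb}|y_sH_s|^2\,\rd s\Big).
\]
Moreover $\E_\Q[L_k\mid\cG_{k-1}]=1$.

The exponent is a quadratic polynomial in $z$, which we extend to $z\in\mathbb C^m$. Over all choices of permutations, it involves only $(m+1)!$ stochastic integrals $I_{k,1},\dots,I_{k,(m+1)!}$. Each has the form $\int\langle y_sH'_s,\rd W_s\rangle$ over the block, where $H'$ is $b^{-1}\gamma_\pi^Te_ie_i^T\gamma_\pi$ or $b^{-1}\gamma_\pi^T\dot\gamma_\pi$. For a suitable $C=C(d)$, put
\[
\Lambda_k=\sum_j|I_{k,j}|+\frac{C}{b^2}\int_{(k-1)b}^{kb}|y_s|^2\,\rd s .
\]
Then the exponent of $L_k(h,h';z)$ has modulus at most $\Lambda_k$, for all $h,h'$ and all complex $z$ with $\|z\|_\infty\le1$. The variable $\Lambda_k$ does not depend on $z$, $h$ or $h'$.

\emph{Step 2: exponential moments.}
We claim that there is $C_2=C_2(d)$ such that, with $\beta=C_2/(\alpha b^2)$ and $A$ large enough,
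\begin{equation}\label{eq:expmom}
\E_\Q\Big[\exp\Big(7\sum_{k=u}^v\Lambda_k\Big)\,\Big|\,\cG_{u-1}\Big]\le(3/2)^{\nu}\,e^{\beta|y_{(u-1)b}|^2},\qquad \nu=v-u+1 .
\end{equation}
In this step, expectations are conditional on $\cG_{u-1}$, and time integrals run over the blocks $u,\dots,v$.

Choose an integer $g=g(d)$ with $2^{(d+1)!/g}\le5/4$. Using $e^{|x|}\le e^x+e^{-x}$, bound $\exp(7g\sum_k\Lambda_k)$ by a sum of $2^{(m+1)!\nu}$ terms of the form $\exp(M+Cb^{-2}\int|y|^2)$. In each term, $M$ is a stochastic integral with bracket $[M]\le Cb^{-2}\int|y|^2$. We have $\E_\Q e^{2M-2[M]}\le1$. By Cauchy--Schwarz, each term therefore has expectation at most
\[
\Big(\E_\Q\exp\Big(\frac{C_2}{b^2}\int|y_s|^2\,\rd s\Big)\Big)^{1/2}.
\]
Take $A$ so large that $2\beta\le\alpha$. It\^o's formula and $\Theta_*\succeq\alpha I$ show that
\[
\exp\Big(\beta|y_s|^2+\alpha\beta\int_{(u-1)b}^s|y_{s'}|^2\,\rd s'-\beta nd\,(s-(u-1)b)\Big),\qquad s\ge(u-1)b,
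\]
is a positive local supermartingale. Since $\alpha\beta=C_2/b^2$, each term has expectation at most $\exp(\beta|y_{(u-1)b}|^2+\beta ndb\nu)$. Also $\beta ndb\le C_2d/(\alpha A)\le\log(6/5)$ for large $A$. Taking the $g$-th root and applying Jensen's inequality proves \eqref{eq:expmom}.

Under $\Theta(z^0)$, the rows of $Y_s$ are independent centered Gaussian vectors with covariance at most $(\tau+1/\alpha)I$. As $\beta nd\le C_2d/(\alpha A^2)$, a further increase of $A$ gives
\begin{equation}\label{eq:Ymom}
\sup_s\E\,e^{\beta|\tilde Y_s|^2}=\sup_s\E\,e^{\beta|Y_s|^2}\le2 .
\end{equation}
The constant $A$ is now fixed.

\emph{Step 3: regeneration.}
Put $q_k=\frac12e^{-\Lambda_k}$. For $\|z\|_\infty\le1$,
\begin{equation}\label{eq:residual}
\begin{aligned}
L_k-q_k&\ge\tfrac12e^{-\Lambda_k}&&\text{if $z$ is real},\\
|L_k-q_k|&\le e^{\Lambda_k}-\tfrac12e^{-\Lambda_k}\le\tfrac12e^{3\Lambda_k}&&\text{if $z$ is complex}.
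\end{aligned}
\end{equation}
The second line uses $|L_k-q_k|\le|L_k-1|+1-q_k$.

Attach marks $\xi\in\{0,1\}^K$ to the path. For real $z\in[-1,1]^m$, let $\tilde P_z$ be the law of $(y,\xi)$ with density
\begin{equation}\label{eq:marked}
\E_h\prod_{k=1}^K q_k^{\xi_k}\big(L_k(h_{k-1},h_k;z)-q_k\big)^{1-\xi_k}
\end{equation}
with respect to $\Q$ times counting measure. Here $\E_h$ averages over $h_1,\dots,h_K$. Summing over $\xi$ gives the density of $\tilde Y$. By data processing, it suffices to bound $\KL(\tilde P_{z^0}\|\tilde P_{z^1})$.

For $1\le u\le v\le K$, define
\[
G_{u,v}(z)=\E_h\prod_{k=u}^v\big(L_k(h_{k-1},h_k;z)-q_k\big),\qquad G_{u,u-1}=1 .
\]
Distinct maximal runs of zeros in $\xi$ involve disjoint sets of the $h_k$, and $q_k$ involves none. So \eqref{eq:marked} is the product of $G_{u,v}(z)$ over the maximal runs $[u,v]$ of zeros, times $\prod_{k:\xi_k=1}q_k$.

Call $u$ a \emph{start} if $u=1$ or $\xi_{u-1}=1$. Let $v(u)\ge u-1$ be the end of the possibly empty run of zeros that begins at $u$. The log-likelihood ratio is
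\[
\sum_{u\text{ a start}}\log\frac{G_{u,v(u)}(z^0)}{G_{u,v(u)}(z^1)} .
\]
Since $\E_\Q[L_k\mid\cG_{k-1}]=1$, the law of the first $k$ blocks and marks is given by \eqref{eq:marked} with $K$ replaced by $k$. Condition on the first $u-1$ blocks and marks, and suppose that $u$ is a start. Then $v(u)$, together with the path up to block $\min\{v(u)+1,K\}$, has density $G_{u,v}(z)\,q_{v+1}$ with respect to counting measure times $\Q(\cdot\mid\cG_{u-1})$. Here $q_{K+1}=1$.

The conditional mean of the $u$-th summand is thus a Kullback--Leibler divergence. It is bounded by the corresponding chi-square divergence. Since $q_{v+1}\le1$, it is at most
\begin{equation}\label{eq:chi}
\mathcal D_u=\sum_{v=u}^K\E_\Q\Big[\frac{(G_{u,v}(z^0)-G_{u,v}(z^1))^2}{G_{u,v}(z^1)}\,\Big|\,\cG_{u-1}\Big].
\end{equation}

\emph{Step 4: symmetry.}
Fix a path, and write $G=G_{u,v}$, $\nu=v-u+1$ and $\Lambda=\sum_{k=u}^v\Lambda_k$. The function $G$ is entire. By \eqref{eq:residual},
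\begin{equation}\label{eq:Gbounds}
\sup_{\|z\|_\infty\le1}|G(z)|\le\overline G:=2^{-\nu}e^{3\Lambda},\qquad G(z^1)\ge2^{-\nu}e^{-\Lambda}.
\end{equation}
The Schwarz lemma on the complex line through $z^0$ and $z^1$ gives
\begin{equation}\label{eq:first}
|G(z^0)-G(z^1)|\le4\,\overline G\,\|z^0-z^1\|_\infty .
\end{equation}
We use this only for $u=1$.

For $u\ge2$, the function $G$ is symmetric in $z_1,\dots,z_m$. Indeed, by \eqref{eq:H}, $L_k$ depends on the permutations and on $z$ only through $h_{k-1}^{-1}h_k$ and $z_{h_{k-1}}$. Replacing $z$ by $z_\pi$ therefore has the same effect as replacing every $h_k$ by $\pi h_k$. This preserves the law of $(h_{u-1},\dots,h_v)$.

Let $f(x)=\prod_i(x-z^0_i)$. We have $|f(x)|\ge2^{-m}$ for $|x|\ge1$. So, for complex $w$ with $|w|<2^{-m}$, all roots of $f-w$ lie in the unit disc. Let $\phi(w)$ be the value of $G$ at the vector of these roots. By symmetry, $\phi$ is well defined and continuous. It is holomorphic away from the finitely many critical values of $f$, and hence on the whole disc $|w|<2^{-m}$. It is bounded by $\overline G$.

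The roots of $f-\zeta$ are the $z^1_i$. If $|\zeta|<2^{-m}$, the Schwarz lemma applied to $\phi-\phi(0)$ gives
\begin{equation}\label{eq:later}
|G(z^0)-G(z^1)|\le2^{m+1}\,\overline G\,|\zeta| .
\end{equation}
If $|\zeta|\ge2^{-m}$, the same inequality is immediate from \eqref{eq:Gbounds}.

\emph{Step 5: summation.}
Put $\eta_1=\|z^0-z^1\|_\infty$, and $\eta_u=|\zeta|$ for $u\ge2$. By \eqref{eq:Gbounds}--\eqref{eq:later}, the fraction in \eqref{eq:chi} is at most $C\eta_u^2\,2^{-\nu}e^{7\Lambda}$. By \eqref{eq:expmom},
\[
\mathcal D_u\le C\eta_u^2\,e^{\beta|y_{(u-1)b}|^2}\sum_{\nu\ge1}(3/4)^\nu .
\]
Take expectations under $\tilde P_{z^0}$, use \eqref{eq:Ymom}, and sum over $u\le K$. This gives $\KL(\tilde P_{z^0}\|\tilde P_{z^1})\le C(\eta_1^2+K\zeta^2)$, as required.
\end{proof}

\end{document}
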